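# OPTIMAL MEMORY–COMPUTATION TRADE-OFFS FOR GRADIENTS IN DYNAMIC OPTIMIZATION WITH LOCAL DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case cost of a limited-memory gradient for dynamic optimization problems constrained by an explicit nearest-neighbor scheme on a $d$-dimensional grid. The scheme may be nonlinear and irreversible, and its state may have full rank. Suppose the number $N$ of time steps is comparable to, and at least, the width of the grid. With $\tau$ forward sweeps, binomial checkpointing stores on the order of $N^{1/\tau}$ state vectors. We compute the exact gradient with storage equivalent to $\mathcal O(N^{d/((d+1)^\tau-1)})$ state vectors. A constant number of state vectors suffices with $\log_{d+1}\log N+\mathcal O(1)$ sweeps. We prove matching lower bounds for all randomized finite-memory algorithms with black-box access to the local maps and their adjoints, including those that sketch or compress the state. These bounds hold even if the reduced objective is a quadratic with identity Hessian and only a direction at a fixed acute angle to the gradient is required. The hard problems have polynomially many, in $\tau$, controls and unknowns per cell. The trade-off for fixed $\tau$ is also determined for every longer horizon. Finally, for implicit Euler discretizations of a class of reaction–diffusion equations, we compute gradients to accuracy $\varepsilon$ with $\mathcal O(\log\log(N/\varepsilon))$ state vectors and sweeps.

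**Key words.** PDE-constrained optimization, adjoint equation, checkpointing, sketching, inexact gradient, time–space trade-off, lower bound

**AMS subject classifications.** 49M41, 65Y20, 68Q17, 68W20, 90C60

## 1. Introduction.

We study the memory needed to differentiate the discrete-time dynamic optimization problem

$$
\underset{\mathbf z\in\mathbb R^m}{\text{minimize}}\quad f_0(\mathbf z)+\sum_{n=1}^N f_n(\mathbf u_{n-1},\mathbf z)\quad\text{subject to}\quad \mathbf u_n=\Phi_n(\mathbf u_{n-1},\mathbf z)\in\mathbb R^M. \tag{1.1}
$$

Here $\mathbf z$ collects all static and time-dependent controls. The adjoint method uses the states in the opposite order to the one in which they are produced, and keeping them all takes $MN$ numbers.

Muthukumar, Kouri, and Udell [20] replace the trajectory by a randomized sketch. When the state has bounded numerical rank, they obtain a gradient accurate enough for a trust-region method from $\mathcal O(N)$ time steps and $\mathcal O(M+N)$ storage. They note that the rank may become full in the worst case. Moreover, one of their motivating applications is waveform inversion, and waves can be poorly approximated by low-dimensional subspaces [11].

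Discretized partial differential equations (PDEs) have another structure, which does not depend on the solution: neighboring cells interact and distant cells do not. We ask how close this structure alone brings us to the cost achieved in [20], and whether randomization and inexact gradients can bring us closer.

### 1.1. Checkpointing versus compression.

The standard method that makes no assumption on the trajectory is binomial checkpointing [12, 13]. For a fixed number $\tau$ of forward sweeps, it stores on the order of $N^{1/\tau}$ states. For a fixed number $k$ of checkpoints, it performs on the order of $N^{1/k}$ sweeps. Balancing the two costs gives order $\log N$ for each. It is optimal among schedules that store and advance whole states. Refinements that also store intermediate data [19, 22] still work with whole time steps.

Compression methods avoid recomputation when the trajectory has special structure. Sketching has been extended to nonsmooth problems [1, 2]. Other approaches use incremental proper orthogonal decomposition [18], reversible low-rank integrators [9], or compressed checkpoints [16]. The optimality theorem for checkpointing does not constrain any of these methods.

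Locality has been used to improve cache reuse in stencil codes [10], to parallelize their adjoints [15], and to train convolutional networks on one spatial tile at a time [21]. Recursive storage of block boundaries is used to trace back a single path in dynamic programming [5], and graph separators guide recomputation in [17]. These are the closest antecedents of our algorithm. To our knowledge, they do not give the trade-off below.

### 1.2. Locality for dynamic optimization.

Let the grid have $L^d$ cells, let each cell be updated explicitly from its neighbors, and let $N\ge L$. We define a threshold $s_\tau$ by a scalar recursion and prove two statements for each fixed $\tau$.

* Storage $\mathcal O(s_\tau M+m)$ suffices to compute the exact gradient with $\tau$ forward sweeps and one adjoint sweep (Theorem 3.2).
* With a sufficiently small constant fraction of $s_\tau M$ words, no black-box algorithm can reliably find even a gradient-related direction. This remains true if almost one additional sweep is allowed (Theorem 4.2).

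When $N=\mathcal O(L)$, the orders of the storage, counted in state vectors, are as follows.

| Forward sweeps | Binomial checkpointing | Optimal | Optimal, $d=3$ |
|---|---|---|---|
| $2$ | $N^{1/2}$ | $N^{1/(d+2)}$ | $N^{1/5}$ |
| $3$ | $N^{1/3}$ | $N^{1/(d^2+3d+3)}$ | $N^{1/21}$ |
| $\tau$ | $N^{1/\tau}$ | $N^{d/((d+1)^\tau-1)}$ | $N^{3/(4^\tau-1)}$ |

In this regime, storage $\mathcal O(M+N+m)$ costs $(1+o(1))\log_{d+1}\log N$ sweeps in the worst case (Corollaries 3.3 and 4.3). Thus the rank assumption can be removed at the price of a doubly logarithmic factor, and no sketch removes that factor for all local problems.

The lower bounds concern constructed problems and make no claim about a particular PDE. The numbers of controls and of unknowns per cell in these problems are constant for fixed $\tau$. In Corollary 4.3 they are polynomial in $\log\log N$. Our results are asymptotic, and we have not optimized the constants.

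The lower bound uses several known tools. These are random labels and an encoding argument from cryptographic pebbling [7, 8], Gaussian conditioning as in matrix–vector query bounds [4], and the division of a computation into windows [14]. Counting work separately on each time scale is related to the analysis of chains in [6]. The main new step shows that any successful algorithm must visit most of the space-time grid in reverse causal order, although it need never form an adjoint.

### 1.3. Outline.

Section 2 defines local problems and the threshold $s_\tau$. Section 3 presents the algorithm, and section 4 proves its optimality. Section 5 extends the upper bound to an implicit parabolic scheme.

## 2. Problem formulation.

Fix $d\ge1$, and write $\beta:=d+1$. Unless marked otherwise, $\|\cdot\|$ is the Euclidean or spectral norm. Constants in $\mathcal O(\cdot)$ may depend on $d$.

### 2.1. Local problems.

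Let $N\ge L\ge2$. Define the cells, the space-time vertices, and the number of vertices by

$$
\mathcal X:=\{1,\dots,L\}^d,\qquad \mathcal V:=\{1,\dots,N\}\times\mathcal X,\qquad V:=NL^d .
$$

The *predecessors* of $v=(n,x)$ are the vertices $(n-1,x')\in\mathcal V$ with $\|x-x'\|_\infty\le1$. We denote this set by $\operatorname{pred}(v)$ and call $v$ a *successor* of each of its members. A *local problem* consists of continuously differentiable maps $f_0$, $f_v$, $\varphi_v$, which define the state and the reduced objective by

$$
\mathbf u_v=\varphi_v(\mathbf u_{\operatorname{pred}(v)},\mathbf z)\in\mathbb R^q,\qquad F(\mathbf z):=f_0(\mathbf z)+\sum_{v\in\mathcal V}f_v(\mathbf u_{\operatorname{pred}(v)},\mathbf z). \tag{2.1}
$$

The initial state is absorbed into the maps at $n=1$. This is problem (1.1) with $M=qL^d$. Wider stencils, explicit multistage schemes, and quasi-uniform meshes take this form after unknowns are grouped into cells and inactive unknowns are added where needed.

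### 2.2. Adjoints and the unit of work.

By the chain rule, the adjoint and the gradient satisfy

$$
\boldsymbol\lambda_v=\sum_{w:\,v\in\operatorname{pred}(w)}\nabla_{\mathbf u_v}\big[f_w+\langle\boldsymbol\lambda_w,\varphi_w\rangle\big],\qquad
\nabla F=\nabla f_0+\sum_{w}\nabla_{\mathbf z}\big[f_w+\langle\boldsymbol\lambda_w,\varphi_w\rangle\big], \tag{2.2}
$$

where $\boldsymbol\lambda_w$ is held fixed in each derivative.

A *call at $v$* takes arbitrary arguments $(\hat{\mathbf u},\mathbf z,\boldsymbol\mu)$. It returns $\varphi_v$, $f_v$, and the gradient of $f_v+\langle\boldsymbol\mu,\varphi_v\rangle$, all evaluated at $(\hat{\mathbf u},\mathbf z)$. A *sweep* is $V$ calls. The full-storage adjoint method uses two sweeps.

### 2.3. The storage threshold.

For $b>0$, let $\operatorname{vol}(b):=b\min\{b,L\}^d$. For $s\ge1$, define

$$
H_0(s):=1,\qquad \operatorname{vol}(H_{j+1}(s))=sL^dH_j(s). \tag{2.3}
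$$

Then $H_{j+1}(s)\ge sH_j(s)$. For $\tau\ge1$, the function $H_\tau$ is continuous, strictly increasing, and unbounded, and $H_\tau(1)\le L$. Hence there is a unique $s_\tau\ge1$ with $H_\tau(s_\tau)=N$.

**Lemma 2.1.** *The threshold satisfies*

$$
L^{d/(\beta^\tau-1)}\le s_\tau\le \frac NL\,L^{d/(\beta^\tau-1)} .
$$

*If $N\ge L^\tau$, then $s_\tau=N^{1/\tau}$.*

*Proof.* By induction, $H_j(s)=(sL^d)^{(1-\beta^{-j})/d}$ as long as the right side is at most $L$. Thus $\bar s:=L^{d/(\beta^\tau-1)}$ satisfies $H_\tau(\bar s)=L$, which gives the lower bound. By (2.3), $\bar sH_{\tau-1}(\bar s)=L$. For $s=(N/L)\bar s$, it follows that $H_\tau(s)\ge sH_{\tau-1}(\bar s)=N$. Finally, $H_j(s)=s^j$ whenever $s\ge L$. ∎

## 3. Low-memory gradients from nested tiles.

### 3.1. Intuition.

Cut a space-time region into tiles of side $b$, and store only their faces. This keeps a fraction of order $1/b$ of the region, and each tile can then be recomputed on its own. A tile is smaller than the region in space as well as in time. The same memory therefore pays for a much finer subdivision at the next level. Recursion (2.3) says that a region of side $H_{j+1}$ can be cut into tiles of side $H_j$ at the storage cost of $s$ states. The adjoint can follow this subdivision because (2.2) only requires each vertex to be treated after its successors.

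### 3.2. The tiled adjoint algorithm.

Choose powers of two $1=b_0\le b_1\le\dots\le b_{\tau-1}\le N$, and set $b_\tau:=N$. Introduce the skewed coordinates

$$
\rho(n,x):=(n,\,x_1+n,\dots,x_d+n).
$$

For $j<\tau$, a *level-$j$ tile* consists of all vertices with a given *index* $\lfloor\rho(v)/b_j\rfloor\in\mathbb Z^\beta$. The only level-$\tau$ tile is $\mathcal V$. The tiles are nested, and level-$0$ tiles are single vertices. Let $\Gamma_j$ be the set of vertices for which some coordinate of $\rho$ is congruent to $-1$ or $-2$ modulo $b_j$.

**Algorithm 3.1** Tiled adjoint.

**Input:** Control $\mathbf z$ and tile sizes $b_0,\dots,b_\tau$
**Output:** $\mathbf g=\nabla F(\mathbf z)$
**Storage:** See (3.1)

```
1: g ← ∇f_0(z); Reverse(𝒱, τ); return g
2: function Reverse(T, j)
3:     if j = 0 and T = {v} then
4:         Call at v with arguments (u_pred(v), z, λ_v)
5:         Add the results to g and to λ_v' for v' ∈ pred(v); free λ_v
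6:     else
7:         Compute u on T forward in time, keeping only T ∩ Γ_(j-1)
8:         for level-(j-1) tiles T' ⊆ T, by decreasing lexicographic index do
9:             Reverse(T', j-1)
10:        Free the values kept in line 7
```

Each accumulator $\boldsymbol\lambda_v$ is zero, and occupies no storage, until it is first written.

**Proposition 3.1.** *Algorithm 3.1 computes $\nabla F(\mathbf z)$ in $\tau+1$ sweeps. Apart from loop indices, the number of scalars that it stores is*

$$
\mathcal O\Big(m+M+q\sum_{j=1}^\tau\frac{\operatorname{vol}(b_j)}{b_{j-1}}\Big). \tag{3.1}
$$

*Proof.* If $v'\in\operatorname{pred}(v)$, then $\rho(v)-\rho(v')\in\{0,1,2\}^\beta$. Consequently, if $v'$ and $v$ lie in different level-$j$ tiles, then $v'\in\Gamma_j$ and the tile of $v'$ has the lexicographically smaller index.

We claim that, on entry to `Reverse`$(T,j)$, the states at all predecessors of $T$ outside $T$ are stored. This is vacuous for $T=\mathcal V$. A predecessor of a subtile $T'$ that lies outside $T'$ is either outside $T$ or in $T\cap\Gamma_{j-1}$, so the claim follows by induction. Lines 4 and 7 therefore have the states they need.

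For $v'\in\operatorname{pred}(v)$, consider the lowest-level tile that contains both vertices. The ordering of its subtiles shows that line 4 treats $v$ before $v'$. Hence the algorithm evaluates (2.2). Each vertex receives one call on each of the levels $0,\dots,\tau$.

Line 7 needs two time slices of workspace, which all levels can share. An accumulator at $(n,x)$ is in use only when $(n,x)$ is untreated and one of its successors is treated. In that case every $(n',x)$ with $n'\ge n+2$ is treated. So each cell has at most two accumulators in use.

Finally, a level-$j$ tile meets at most $\min\{2b_j,L\}^d$ cells, each for at most $b_j$ consecutive time steps. At a fixed cell, every coordinate of $\rho$ increases by one per step. Thus line 7 keeps at most $2\beta\lceil b_j/b_{j-1}\rceil$ vertices per cell. Only one tile per level is active, which proves (3.1). ∎

### 3.3. Choosing the tile sizes.

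**Theorem 3.2.** *For every local problem and every $\tau\ge1$, the exact gradient can be computed in $\tau+1$ sweeps with storage $\mathcal O(\tau s_\tau M+m)$.*

*Proof.* For $j<\tau$, let $b_j$ be the largest power of two not exceeding $H_j(s_\tau)$. By (2.3), every term of the sum in (3.1) is at most $2s_\tau L^d$. ∎

**Corollary 3.3.** *For every local problem, the exact gradient can be computed in at most $\log_\beta\log_2L+3$ sweeps with storage $\mathcal O(MN/L+m)$.*

*Proof.* Set $a:=\lfloor\log_2L\rfloor$ and $e_i:=\beta^i+i+1$, so that $\beta e_i-e_{i+1}\ge i$. Let $\tau-1$ be the least $i\ge0$ with $e_i\ge a$. Then $\tau-1\le\lceil\log_\beta a\rceil$. Take $b_{\tau-1-i}:=2^{\max\{a-e_i,0\}}$. The term $j=\tau$ of the sum in (3.1) is at most $8(N/L)L^d$. For $0\le i\le\tau-2$, the term $j=\tau-1-i$ is at most

$$
2^{\beta(a-e_i)-(a-e_{i+1})}\le2^{-i}L^d .
$$

Summing over $i$ completes the proof. ∎

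*Remark* 3.4. If the maps are twice continuously differentiable, the state and its directional derivative together form a local scheme with $2q$ unknowns per cell. Exact Hessian–vector products therefore have the same order of cost. Algorithm 3.1 can also safeguard the trust-region method of [20]: cap the sketch rank, and use the tiled gradient whenever the residual test fails at the cap. The gradient condition [20, (4.9)] is preserved, and the storage is known in advance.

## 4. Lower bounds for randomized algorithms.

We now show that Algorithm 3.1 cannot be substantially improved. The model places no restriction on how information is encoded.

**Definition 4.1.** *An $(s,W)$-algorithm accesses the maps $\varphi_v,f_v$ only through calls and retains at most $sM$ words of $W$ bits between consecutive calls. It may read $f_0$, the number of calls made so far, and an unlimited random seed at no cost. Its queries, memory updates, and output are arbitrary measurable functions of the information available to it. Arguments and answers of calls are exact real numbers.*

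In particular, sketching matrices and all linear algebra are free. We say that a vector $\hat{\mathbf z}\ne\mathbf 0$ is *$\delta$-aligned* with $\mathbf z^\star$ if $\langle\hat{\mathbf z},\mathbf z^\star\rangle\ge\delta\|\hat{\mathbf z}\|\|\mathbf z^\star\|$.

**Theorem 4.2.** *Let $\tau\ge1$ and $\delta\in(0,1)$. There are positive integers $m,q,A\le(2\tau/\delta)^{\mathcal O(1)}$, independent of $L$ and $N$, with the following property. Suppose that*

$$
1\le s\le s_\tau/A\qquad\text{and}\qquad W\ge6\log_2V .
$$

*Then there is a distribution of infinitely differentiable local problems, each with reduced objective*

$$
F(\mathbf z)=\tfrac12\|\mathbf z\|^2-\langle\mathbf z^\star,\mathbf z\rangle ,
$$

*on which every $(s,W)$-algorithm that makes at most $(\tau+2-\delta)V$ calls outputs a vector $\delta$-aligned with $\mathbf z^\star$ with probability at most $\delta$.*

The theorem covers inexact gradients. Indeed, $\nabla F(\mathbf 0)=-\mathbf z^\star$, and if $\|\mathbf g-\nabla F(\mathbf 0)\|\le\theta\|\mathbf g\|$ with $\theta<1$, then $-\mathbf g$ is $\frac{1-\theta}{1+\theta}$-aligned with $\mathbf z^\star$. It also covers the optimization problem itself, because any control that removes a fraction $\delta^2$ of the gap $F(\mathbf 0)-F(\mathbf z^\star)$ is $\delta$-aligned with $\mathbf z^\star$.

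**Corollary 4.3.** *Fix $c>0$ and $\delta\in(0,1)$. Let $s=(\log L)^c$ and $W\ge6\log_2V$. As $L\to\infty$, there are distributions as in Theorem 4.2, with $m,q\le(\log\log L)^{\mathcal O(1)}$, on which an $(s,W)$-algorithm needs $(1-o(1))\log_\beta\log L$ sweeps to output a $\delta$-aligned vector with probability greater than $\delta$.*

*Proof.* Take $\tau=\lfloor\log_\beta\log L-2\log_\beta\log\log L\rfloor$. Lemma 2.1 gives $s_\tau\ge\exp((\log\log L)^2)$, which exceeds $As$ for large $L$. ∎

Some growth of $m$ is necessary, since $m+1$ function values determine $\mathbf z^\star$. We do not know whether $q$ can be kept bounded.

The rest of this section proves Theorem 4.2.

### 4.1. The hard problems.

Set $K:=\tau+2$ and $\eta:=1/\lceil(3\beta+9)K/\delta\rceil$. Define the integers

$$
k:=K/\eta,\quad R:=k/\eta,\quad m:=16k/\eta^4,\quad p:=m+4k+1,
$$
$$
q:=1+(2d+1)p,\qquad A:=28K\beta q/\eta^{\beta+2}.
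$$

They have the size claimed in the theorem. The hypothesis on $s$ gives

$$
V\ge N\ge H_\tau(As)\ge A\ge1/\eta\ge K. \tag{4.1}
$$

We also use the parameters

$$
\Omega:=N^{2d+1},\qquad \gamma:=\frac{\eta}{3p\Omega^2V},\qquad \alpha:=\frac{\eta\gamma}{2KV^3},\qquad \epsilon:=\frac{\gamma\alpha^{R+1}}{2\sqrt m}.
$$

Draw the following objects independently:

* *labels* $y_v$, uniform on $\{0,\dots,2^W-1\}$, for $v\in\mathcal V$;
* matrices $\mathbf G_v\in\mathbb R^{p\times p}$ with independent standard normal entries, for $v\in\mathcal V$;
* a standard normal vector $\mathbf z^\star\in\mathbb R^m$.

Fix a unit vector $\mathbf e\in\mathbb R^p$ and a matrix $\mathbf E\in\mathbb R^{p\times m}$ with orthonormal columns. Define the steps $a_0:=(1,0)$, $a_i:=(1,e_i)$, and $a_{d+i}:=(1,-e_i)$, where $e_1,\dots,e_d$ now denote the coordinate vectors of $\mathbb Z^d$.

The state of a cell consists of one scalar and vectors $\boldsymbol\psi^0,\dots,\boldsymbol\psi^{2d}\in\mathbb R^p$. Given the control and the predecessor states of $v$, form

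$$
\boldsymbol\sigma_v:=\gamma\mathbf G_v(\mathbf E\mathbf z+\boldsymbol\psi^{2d}_{v-a_0}),\qquad
\boldsymbol\psi^i_v:=\boldsymbol\psi^i_{v-a_i}+\boldsymbol\psi^{i-1}_v\quad(0\le i\le 2d), \tag{4.2}
$$

where $\boldsymbol\psi_v^{-1}:=\boldsymbol\sigma_v$ and terms indexed outside $\mathcal V$ are zero. Let $\chi$ be smooth, equal to one near $0$, and compactly supported in $(-\frac12,\frac12)$. Writing $\hat y_{v'}$ for the scalar arguments, define

$$
\chi_v:=\prod_{v'\in\operatorname{pred}(v)}\chi(\hat y_{v'}-y_{v'}),\qquad
\varphi_v:=\chi_v\cdot(y_v,\boldsymbol\psi_v^0,\dots,\boldsymbol\psi_v^{2d}),\qquad
f_v:=\frac{\chi_v}{\epsilon}\langle\mathbf e,\boldsymbol\sigma_v\rangle .
$$

Along the trajectory of any control, the scalar at $v$ is $y_v$ and $\chi_v=1$.

Define a strict partial order by $(n,x)\prec(n',x')$ if $\|x-x'\|_1<n'-n$. Unrolling (4.2) gives

$$
\boldsymbol\psi^{2d}_{w-a_0}=\sum_{v\prec w}\omega_{vw}\boldsymbol\sigma_v .
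$$

Here $\omega_{vw}$ counts the paths in $\mathcal V$ from $v$ to $w-a_0$ that take some steps $a_0$, then some steps $a_1$, and so on. Such a path exists exactly when $v\prec w$, and then $1\le\omega_{vw}\le\Omega$. Transposing this triangular system yields $\sum_v\langle\mathbf e,\boldsymbol\sigma_v\rangle=\langle\mathbf c,\mathbf z\rangle$, where

$$
\boldsymbol\nu_v:=\mathbf e+\gamma\sum_{w\succ v}\omega_{vw}\mathbf G_w^\top\boldsymbol\nu_w,\qquad
\mathbf c:=\gamma\sum_w\mathbf E^\top\mathbf G_w^\top\boldsymbol\nu_w . \tag{4.3}
$$

We complete the problem by setting

$$
f_0(\mathbf z):=\tfrac12\|\mathbf z\|^2-\epsilon^{-1}\langle\mathbf c+\epsilon\mathbf z^\star,\mathbf z\rangle .
$$

Then $F$ has the stated form. Reading $f_0$ reveals exactly the vector $\mathbf c+\epsilon\mathbf z^\star$.

We next isolate the dependence on one matrix $\mathbf G_w$. Expand (4.3) as a sum over chains in the order $\prec$. Each chain contains $w$ at most once, and $\boldsymbol\nu_w$ does not involve $\mathbf G_w$. Hence, for $v\prec w$,

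$$
\boldsymbol\nu_v=\boldsymbol\nu_v^0+\gamma\mathbf P_{vw}\mathbf G_w^\top\boldsymbol\nu_w,\qquad
\mathbf c=\mathbf c^0+\gamma\mathbf E^\top\mathbf P_w\mathbf G_w^\top\boldsymbol\nu_w, \tag{4.4}
$$

where $\boldsymbol\nu_v^0,\mathbf c^0,\mathbf P_{vw},\mathbf P_w$ do not involve $\mathbf G_w$. The empty chains contribute $\omega_{vw}\mathbf I$ to $\mathbf P_{vw}$ and $\mathbf I$ to $\mathbf P_w$. Summing the norms of the other contributions shows that each of $\|\mathbf P_{vw}-\omega_{vw}\mathbf I\|$, $\|\mathbf P_w-\mathbf I\|$, and $\|\boldsymbol\nu_w-\mathbf e\|$ is at most

$$
\Omega\Big(\prod_{v'\ne w}(1+\gamma\Omega\|\mathbf G_{v'}\|)-1\Big).
$$

Let $\mathcal G$ be the event $\gamma\Omega^2\sum_v\|\mathbf G_v\|\le\frac13$, and let $\mathcal G_w\supseteq\mathcal G$ be the same event with $w$ omitted from the sum. Since $\mathbb E\|\mathbf G_v\|\le p$, Markov's inequality gives $\mathbb P(\mathcal G)\ge1-\eta$. On $\mathcal G_w$, the last display is at most $e^{1/3}-1<\frac12$. Therefore

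$$
\sigma_{\min}(\mathbf P_{vw})\ge\tfrac12,\qquad\sigma_{\min}(\mathbf P_w)\ge\tfrac12,\qquad\|\boldsymbol\nu_w\|\ge\tfrac12\qquad\text{on }\mathcal G_w. \tag{4.5}
$$

*Remark* 4.4. For fixed $\tau$ and $\delta$, the scales $1/\gamma$ and $1/\epsilon$ are polynomial in $V$. Only the labels depend on $W$, and each label fits in one word. Thus the rounding error of Algorithm 3.1 on these problems tends to zero as $W$ grows, while Theorem 4.2 holds for all large $W$. The lower bound is not caused by insufficient precision.

### 4.2. Successful algorithms work backward in time.

Fix an $(s,W)$-algorithm that makes at most $KV$ calls. We say that it *succeeds* if its output is $\delta$-aligned with $\mathbf z^\star$.

A call at $v$ is *valid* if $|\hat y_{v'}-y_{v'}|<\frac12$ for all $v'\in\operatorname{pred}(v)$. An invalid call returns zeros. The answer to a valid call depends on the Gaussian data only through $\mathbf G_v\mathbf h$ and $\mathbf G_v^\top\mathbf h'$, where

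$$
\mathbf h=\mathbf E\mathbf z+\boldsymbol\psi^{2d}_{v-a_0},\qquad\mathbf h'=\mathbf e/\epsilon+\textstyle\sum_i\boldsymbol\mu^i
$$

are determined by the arguments. Here $\boldsymbol\mu^i$ is the block of $\boldsymbol\mu$ paired with $\boldsymbol\psi^i_v$.

Let $\mathcal L_v(t)$ be the span of the vectors $\mathbf h,\mathbf h'$ from the valid calls at $v$ among the first $t$ calls. Define

$$
D_v(t):=\operatorname{dist}(\boldsymbol\nu_v,\mathcal L_v(t)).
$$

This quantity is nonincreasing in $t$ and changes only at valid calls at $v$. A vertex is *light* if it receives at most $k$ calls during the run. All but at most $\eta V$ vertices are light.

We use the following standard fact. Suppose a standard normal vector is observed through finitely many linear maps, each chosen as a function of the earlier observations. Given the observations, the vector is Gaussian, and its covariance is the orthogonal projector onto the common kernel $\mathcal N$ of the maps. This follows by induction from the independence of orthogonal Gaussian components. In particular, a linear functional $\ell$ has conditional standard deviation at least $|\ell(\mathbf x)|/\|\mathbf x\|$ for every nonzero $\mathbf x\in\mathcal N$.

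To apply this fact, fix $w$ and condition on the seed, the labels, and all $\mathbf G_v$ with $v\neq w$. This determines $\boldsymbol\nu_w$, $\mathbf P_w$, $\mathbf P_{vw}$, and whether $\mathcal G_w$ holds. The remaining Gaussian vector is $(\mathbf G_w,\mathbf z^\star)$, with the Frobenius norm on the first component. Reveal $\mathbf c+\epsilon\mathbf z^\star$ first. As the run proceeds, reveal the actions of $\mathbf G_w$ and $\mathbf G_w^\top$ on $\mathcal L_w(t)$. These observations determine the first $t$ calls, their answers, and the arguments of the next call.

Suppose $D_w(t)>0$, and let $\hat{\boldsymbol\nu}$ be the normalized component of $\boldsymbol\nu_w$ orthogonal to $\mathcal L_w(t)$. By (4.4), the kernel after $t$ calls satisfies

$$
(\hat{\boldsymbol\nu}\mathbf r^\top,\mathbf x)\in\mathcal N\quad\text{whenever}\quad\mathbf r\perp\mathcal L_w(t)\ \text{ and }\ \gamma D_w(t)\mathbf E^\top\mathbf P_w\mathbf r+\epsilon\mathbf x=\mathbf 0. \tag{4.6}
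$$

The first lemma says that $\boldsymbol\nu_v$ cannot be approximated much better than any $\boldsymbol\nu_w$ in its future.

**Lemma 4.5.** *With probability at least $1-2\eta$, the event $\mathcal G$ holds and $D_v(t)\ge\alpha D_w(t)$ for all light vertices $v\prec w$ and all $t\ge1$.*

*Proof.* Fix $v\prec w$ and $t$, and condition as above on the observations through call $t$. Suppose that $\mathcal G_w$ holds, that $D_w(t)>0$, and that $\mathcal L_v(t)$ and $\mathcal L_w(t)$ have dimension at most $2k$. All these conditions are determined by the conditioning. Since $p>m+4k$, there is a unit vector $\mathbf r$ with

$$
\mathbf r\perp\mathcal L_w(t),\qquad\mathbf E^\top\mathbf P_w\mathbf r=\mathbf 0,\qquad\mathbf P_{vw}\mathbf r\perp\mathcal L_v(t).
$$

Put $\mathbf o:=\mathbf P_{vw}\mathbf r/\|\mathbf P_{vw}\mathbf r\|$, so that $D_v(t)\ge|\langle\mathbf o,\boldsymbol\nu_v\rangle|$. By (4.6), the unit vector $(\hat{\boldsymbol\nu}\mathbf r^\top,\mathbf 0)$ lies in $\mathcal N$. By (4.4) and (4.5), the variable $\langle\mathbf o,\boldsymbol\nu_v\rangle$ is thus conditionally Gaussian with standard deviation at least $\gamma D_w(t)/2$. Hence $D_v(t)<\alpha D_w(t)$ has conditional probability at most $2\alpha/\gamma$.

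There are at most $KV^3$ triples $(v,w,t)$, and $2\alpha KV^3/\gamma=\eta$. Adding the probability that $\mathcal G$ fails proves the lemma. ∎

Call a light vertex $w$ *unresolved* if $D_w>\alpha^{R+1}$ at the end of the run. A single unresolved vertex hides almost all of $\mathbf z^\star$.

**Lemma 4.6.** *The probability that $\mathcal G$ holds, the algorithm succeeds, and more than $\eta V$ vertices are unresolved is at most $\eta$.*

*Proof.* Fix $w$. Condition on the seed, the labels, and the matrices other than $\mathbf G_w$, and assume $\mathcal G_w$. Modify the run by stopping just before any call that would be the $(k+1)$st at $w$ or would make $D_w\le\alpha^{R+1}$. Whether the next call does so is determined by the preceding observations. Let $\mathbf o$ be the normalized output, or a fixed unit vector if the run is stopped or the output is zero. If $w$ is unresolved in the original run, the two runs coincide.

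By (4.5), the modified run always ends with $D_w>\alpha^{R+1}$ and $\dim\mathcal L_w\le2k$. The subspace

$$
\mathcal U:=\{\mathbf x\in\mathbb R^m:\mathbf P_w^{-1}\mathbf E\mathbf x\perp\mathcal L_w\}
$$

therefore has dimension at least $m-2k$. For a unit vector $\mathbf x\in\mathcal U$, put $\mathbf r:=-\epsilon(\gamma D_w)^{-1}\mathbf P_w^{-1}\mathbf E\mathbf x$. Then (4.6) applies and $\|\mathbf r\|^2\le1/m$. It follows that $\langle\mathbf x,\mathbf z^\star\rangle$ has conditional variance at least $1/(1+1/m)\ge1-1/m$.

Let $\bar{\mathbf z}$ and $\boldsymbol\Sigma$ be the mean and covariance of $\mathbf z^\star$ given the observations of the modified run. We have $\boldsymbol\Sigma\preceq\mathbf I$, and we have just shown that $\operatorname{tr}\boldsymbol\Sigma\ge m-2k-1$. Thus

$$
\mathbb E\|\bar{\mathbf z}\|^2=m-\mathbb E\operatorname{tr}\boldsymbol\Sigma\le2k+1,\qquad\mathbb E\langle\mathbf o,\mathbf z^\star\rangle^2\le2k+2 .
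$$

Alignment of $\mathbf o$ with $\mathbf z^\star$ requires either $\|\mathbf z^\star\|^2<m/2$ or $\langle\mathbf o,\mathbf z^\star\rangle^2\ge\delta^2m/2$. By the inequalities of Chebyshev and Markov, it has probability at most

$$
\frac8m+\frac{4k+4}{\delta^2m}\le\frac{16k}{\eta^2m}=\eta^2 .
$$

Hence, for each $w$, the probability that $\mathcal G$ holds, the original run succeeds, and $w$ is unresolved is at most $\eta^2$. Sum over $w$ and apply Markov's inequality. ∎

**Proposition 4.7.** *Outside an event of probability at most $3\eta$, every successful run has the following property. There is a set of at least $(1-3\eta)V$ vertices, called regular, and for each regular $v$ a valid call at $v$ with number $\pi(v)$, such that*

$$
\pi(w)<\pi(v)\quad\text{for all regular }v\prec w. \tag{4.7}
$$

*Proof.* Exclude the exceptional events of Lemmas 4.5 and 4.6. For a light vertex $v$, the function $D_v$ starts above $\alpha$ and takes at most $k$ further values. The intervals $(\alpha^{i+1},\alpha^i]$, $1\le i\le R$, are disjoint. So for some $i$, at most $kV/R=\eta V$ light vertices have a value of $D_v$ in the $i$th interval.

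Call $v$ regular if it is light, is not unresolved, and has no value of $D_v$ in this interval. For regular $v$, a single valid call takes $D_v$ from above $\alpha^i$ to at most $\alpha^{i+1}$. Let $\pi(v)$ be its number. If $v\prec w$ are regular, Lemma 4.5 gives $D_w(\pi(v))\le\alpha^i$, so $\pi(w)\le\pi(v)$. Equality is impossible because the calls are at different vertices. ∎

### 4.3. Labels cannot be compressed.

Let $I$ be an interval of consecutive calls. A vertex $v$ is *held in $I$* if some valid call in $I$ at a successor of $v$ is not preceded in $I$ by a valid call at $v$.

**Lemma 4.8.** *With probability at least $1-\eta$, every interval holds fewer than $S:=\lceil4sM\rceil$ vertices, and the interval consisting of the entire run holds none.*

*Proof.* Condition on everything except the labels. This fixes $f_0$ and the seed. Fix a call number and a memory content, and run the algorithm from there until it stops or completes call $KV$. We count the label assignments for which this run holds at least $h$ vertices.

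For such an assignment, select $h$ held vertices. For each of them, record the vertex and the number of the first valid call at one of its successors. Also record the labels of all unselected vertices.

This record determines the assignment, because the run can be simulated from it. At each call, first recover the labels of any selected vertices recorded with that call number, by rounding the corresponding arguments. If the label of some predecessor is still unknown, the call is invalid, by the choice of the recorded numbers. Otherwise its validity can be checked directly. The answer to a valid call at $v$ also requires $y_v$. This label is already known, since the recorded call for a selected vertex $v$ precedes every valid call at $v$.

There are at most $(KV^2)^h2^{W(V-h)}$ records. By (4.1), $KV^2\le V^3\le2^{W/2}$. The fixed starting point therefore leads to $h$ or more held vertices with probability at most $2^{-Wh/2}$.

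Extending an interval to the end of the run preserves its held vertices. There are at most $KV2^{sMW}$ starting points, so the first assertion fails with probability at most $KV2^{sMW-WS/2}\le KV2^{-W}\le V^{-3}$. The second assertion concerns one starting point and $h=1$, so it also fails with probability at most $V^{-3}$. Finally, $2V^{-3}\le\eta$. ∎

### 4.4. One sweep for each scale.

The remaining argument is deterministic.

**Lemma 4.9.** *A run with at most $KV$ calls that satisfies the conclusions of Proposition 4.7 and Lemma 4.8 makes at least $K(1-(3\beta+8)\eta)V$ calls.*

*Proof.* Write $H_j:=H_j(As)$, so that $1=H_0\le\dots\le H_\tau\le N$. Put $\ell_0:=1$. For $1\le j\le\tau$, let $\ell_j$ be the largest power of two not exceeding

$$
\eta^{\beta+1}\operatorname{vol}(H_j)=\eta^{\beta+1}AsL^dH_{j-1}\in[1,V].
$$

Divide the run into consecutive *level-$j$ windows* of $\ell_j$ calls, the last of which may be shorter. The entire run is the only window of level $\tau+1$. These partitions are nested.

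For $0\le j\le\tau$, call a regular vertex $v$ *$j$-good* if some call at $v$ shares a level-$(j+1)$ window with $\pi(v)$ but does not share a level-$j$ window with it. By nesting, the calls that witness different values of $j$ are distinct, and they differ from $\pi(v)$. It therefore suffices to show, for each $j$, that at least $(1-(3\beta+8)\eta)V$ vertices are $j$-good.

Fix $j$, put $b:=\lceil\eta H_j\rceil\le H_j$, and define the set of offsets

$$
\mathcal O_j:=\Big\{\sum_{i=0}^dk_ia_i:\ k_i\in\mathbb Z,\ \ 1\le k_0\le b,\ \ 0\le k_1,\dots,k_d<\min\{b,\eta L\}\Big\}.
$$

It has at least $\eta^\beta\operatorname{vol}(H_j)$ elements. Every offset $o=(o_t,o_x)$ satisfies $\|o_x\|_1<o_t\le\beta b$. For each $o$, fix a path from $0$ to $o$ consisting of $o_t$ steps from $\{a_0,\dots,a_d\}$. The path is monotone in every coordinate, so a translate lies in $\mathcal V$ whenever its endpoints do.

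Choose $v\in\mathcal V$ and $o\in\mathcal O_j$ uniformly and independently, and put $w:=v+o$. We bound the probabilities of four events. In (b)–(d), we assume that (a) does not occur, so $v\prec w$ are regular.

(a) *Either $w\notin\mathcal V$, or one of $v,w$ is not regular.* By (4.1), $o_t\le2\beta\eta N$, and each component of $o_x$ is less than $\eta L$. The probability is at most $3\beta\eta+6\eta$.

(b) *The calls $\pi(v)$ and $\pi(w)$ share a level-$j$ window.* This is impossible for $j=0$. For $j\ge1$ and fixed $v$, different offsets give different calls $\pi(w)$. The probability is thus at most $\ell_j/|\mathcal O_j|\le\eta$.

(c) *The calls $\pi(v)$ and $\pi(w)$ lie in different level-$(j+1)$ windows.* This is impossible for $j=\tau$. For $j<\tau$, there are at most $2KV/\ell_{j+1}$ such windows. Fix $o$, a window boundary $t$, and a cell $x$. Suppose that

$$
\pi(v+o)\le t<\pi(v)\quad\text{and}\quad\pi(v'+o)\le t<\pi(v')
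$$

for $v=(n,x)$ and $v'=(n',x)$, with all four vertices regular. If $n'\ge n+2o_t$, then $v+o\prec v'$, and (4.7) gives the contradiction $\pi(v')<t$. So each boundary accounts for at most $2\beta b$ vertices per cell. The probability is at most $4K\beta bL^d/\ell_{j+1}$.

(d) *Some vertex other than $w$ on the translated path from $v$ to $w$ is held in a level-$(j+1)$ window.* For $j=\tau$, this is excluded by Lemma 4.8. For $j<\tau$, at most $2KVS/\ell_{j+1}$ vertices are held in such windows. For fixed $o$, each of them accounts for at most $\beta b$ choices of $v$. The probability is at most $2K\beta bS/\ell_{j+1}$.

Since $S\le5sqL^d$, the combined probability of (c) and (d) is at most

$$
\frac{14K\beta q\,sL^dH_j}{\frac12\eta^{\beta+1}AsL^dH_j}=\eta .
$$

With probability at least $1-(3\beta+8)\eta$, none of the four events occurs. In that case $\pi(w)<\pi(v)$, and both calls lie in one level-$(j+1)$ window $I$. The call $\pi(w)$ is valid, and the vertex before $w$ on the path is not held in $I$. That vertex therefore receives an earlier valid call in $I$. Continuing backward along the path, we find a call at $v$ in $I$ that precedes $\pi(w)$. Windows are intervals and (b) does not occur, so this call does not share a level-$j$ window with $\pi(v)$. Hence $v$ is $j$-good. ∎

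*Proof of Theorem* 4.2. By Proposition 4.7 and Lemmas 4.8 and 4.9, outside an event of probability at most $4\eta\le\delta$, every successful run makes at least

$$
\big(K-K(3\beta+8)\eta\big)V>(\tau+2-\delta)V
$$

calls. This exceeds the number allowed. ∎

## 5. Optimal control of semilinear parabolic PDEs.

The examples in [20] use implicit Euler steps, which couple all cells. For a reaction–diffusion equation this coupling decays rapidly with distance, as exploited by overlapping domain splitting [3]. We use this decay to obtain doubly logarithmic overhead again, now for an approximate gradient. We do not claim a matching lower bound for this class.

### 5.1. Discretization.

Let $h:=1/(L+1)$, $\delta t:=T/N$, and $M:=L^d$. Let $\Delta_h$ be the $(2d+1)$-point Laplacian on $\mathcal X$ with zero boundary values. We consider

$$
\begin{aligned}
&\text{minimize}&&f_0(\mathbf z)+\delta t\,h^d\sum_{n,x}\ell_{n,x}(u_n(x))\\
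&\text{subject to}&&u_n(x)-\delta t\,\Delta_hu_n(x)-\delta t\,r_{n,x}(u_n(x),\mathbf z)=u_{n-1}(x).
\end{aligned} \tag{5.1}
$$

**Assumption 1.** *The functions $f_0$, $r_{n,x}$, and $\ell_{n,x}$ are continuously differentiable. At the control under consideration, $r_{n,x}$, $\partial_ur_{n,x}$, $\nabla_{\mathbf z}r_{n,x}$, and $\ell'_{n,x}$ are bounded by $C_0$ and are $C_0$-Lipschitz in $u$. Moreover, $\|u_0\|_\infty\le C_0$, $h^2\le\delta t\le1/(4C_0)$, and $N$ is a power of two.*

The dependence on $(n,x)$ is arbitrary, so the state may have full rank. In this section, constants depend only on $d$, $T$, and $C_0$. The adjoint equation and the gradient are

$$
\lambda_n-\delta t\,\Delta_h\lambda_n-\delta t\,(\partial_ur_n)\lambda_n=\lambda_{n+1}+\delta t\,\ell_n',\qquad\lambda_{N+1}=0, \tag{5.2}
$$
$$
\nabla F=\nabla f_0+\delta t\,h^d\sum_{n,x}\lambda_n(x)\nabla_{\mathbf z}r_{n,x}, \tag{5.3}
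$$

with all derivatives evaluated at $u_n$.

A *block* consists of an interval of time steps, a box $Q\subseteq\mathcal X$, an initial state, and a terminal adjoint. Its *solution* solves the state and adjoint equations on $Q$ with zero values outside $Q$. Let $\Lambda$ denote one plus the maximum norm of the terminal adjoint.

On every box, $\|(I-\delta t\Delta_h)^{-1}\|_\infty\le1$. Each step is therefore uniquely solvable by contraction, and $\|u_n\|_\infty\le\|u_{n-1}\|_\infty+C_0\delta t$. All states below arise from $u_0$ by such steps and by restriction to smaller boxes, so they are bounded by $C_0(1+T)$. Similarly, the adjoint of a block is bounded by $C\Lambda$. Over a duration $t$, a perturbation of the terminal adjoint grows by a factor of at most $e^{2C_0t}$.

### 5.2. Localization estimates.

**Lemma 5.1.** *Suppose Assumption 1 holds. Consider a block of duration $t$ on $Q$ with initial state bounded by $C_0(1+T)$. Let $Q^\circ\subseteq Q$ be a box, and let $Q'$ consist of the cells of $Q$ within maximum-norm distance $\varrho\in\mathbb N$ of $Q^\circ$. The solutions of the block and of its restriction to $Q'$ differ on $Q^\circ$ by at most $C\Lambda\exp(-\varrho h/(2\sqrt t))$.*

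*Proof.* We may assume $Q'\ne Q$. A *face* is a layer of $Q\setminus Q'$ adjacent to one side of $Q'$. Let $\Psi(x)$ be the sum over faces of $\exp(-h\operatorname{dist}(x)/(2\sqrt t))$, where $\operatorname{dist}$ is the signed distance, in cells, to the hyperplane of the face and is positive on $Q'$. Then $\Psi\ge1$ on the faces. Since $h\le\sqrt t$, we also have $\Delta_h\Psi\le\Psi/(2t)$.

The difference $w_n$ of the states vanishes initially on $Q'$. It satisfies $w_n-\delta t\Delta_hw_n-\delta t\,c_nw_n=w_{n-1}$ there, with $|c_n|\le C_0$. Let $m_n:=\max_{Q'}|w_n|/\Psi$. If the maximum of $|w_n|/\Psi$ over $Q'$ and its faces is attained on a face, then $m_n\le C$. Otherwise, evaluating the equation at a maximizer gives

$$
\big(1-\delta t/(2t)-C_0\delta t\big)m_n\le m_{n-1}.
$$

The reciprocal of the factor on the left, raised to the power $t/\delta t$, is at most $e^{1+2C_0T}$. Hence $|w_n|\le C\Psi$ on $Q'$.

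The difference of the adjoints satisfies an equation of the same form backward in time. Its face values are at most $C\Lambda$, and it has a source bounded by $C\Lambda\,\delta t|w_n|\le C\Lambda\,\delta t\,\Psi$. The same argument bounds it by $C\Lambda\Psi$. On $Q^\circ$, we have $\Psi\le2d\exp(-\varrho h/(2\sqrt t))$. ∎

We count work as the total number of unknowns in all state and adjoint solves, so that one sweep costs $MN$. These solves are taken to be exact and to use workspace proportional to their size.

**Theorem 5.2.** *Suppose Assumption 1 holds. Let $\varepsilon\in(0,1)$ and $D:=\lceil\log(N/\varepsilon)\rceil+2$. A vector $\mathbf g$ with $\|\mathbf g-\nabla F(\mathbf z)\|\le\varepsilon$ can be computed with work $\mathcal O(MN\log D)$ and storage $\mathcal O(M\log D+m)$.*

*Proof.* Let $C_1\ge1$ be a large constant, to be fixed below, such that $t_*:=(16C_1D^2)^{-2}\le T$. Set $t_0:=T$ and $t_{j+1}:=t_j/k_j$, where $k_j$ is the largest power of two not exceeding

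$$
\min\big\{t_j/\delta t,\ 2\max\{1,(t_*/t_j)^{1/2}\}\big\}.
$$

Stop when $t_J=\delta t$. The duration at least halves on every level. Once $t_j\le t_*/2$, the quantity $\log(t_*/t_j)$ grows by a factor of at least $3/2$ on every level except possibly the last. It never exceeds $\log N$. Hence $J\le C\log(C_1D)$. Put $\varrho_j:=\lceil C_1D\sqrt{t_j}/h\rceil$.

The full problem is the level-$0$ block. A level-$J$ block has one time step and is solved directly. A level-$j$ block on $Q$ with $j<J$ is processed as follows.

1. Solve its state equation, keeping the initial states of its $k_j$ subintervals of duration $t_{j+1}$.
2. Partition $Q$ into boxes, called *cores*, with sides between $D\varrho_{j+1}$ and $2D\varrho_{j+1}$. Sides of $Q$ shorter than $D\varrho_{j+1}$ are left undivided.
3. Visit the subintervals in reverse order. For each core, recursively process the block on the core enlarged by $\varrho_{j+1}$ cells within $Q$, and use its results only on the core. The computed adjoints at the first step of a subinterval form the terminal adjoint for the preceding subinterval.

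Each vertex belongs to the cores along exactly one branch of this recursion. Its term in (5.3) is added to $\mathbf g$ when that branch reaches level $J$.

*Cost.* Enlarging the cores increases their total size by a factor of at most $(1+2/D)^d$ per level. The total work is therefore $\mathcal O((J+1)(1+2/D)^{dJ}MN)$. For $j\ge1$, the sides of a level-$j$ box are at most $4D\varrho_j\le L(t_j/t_*)^{1/2}$. Thus a box on any level $j$ has at most $M\min\{1,(t_j/t_*)^{1/2}\}$ cells. Its $k_j$ stored states and two adjoint arrays occupy $\mathcal O(M)$ storage, and only one block per level is active. Once $C_1$ is fixed, these are the claimed bounds.

*Accuracy.* We show that the states and adjoints computed for a level-$j$ block are within $E_j\Lambda$ of its solution, where

$$
E_J:=0,\qquad E_j:=Ck_j\big(E_{j+1}+e^{-C_1D/2}\big),
$$

provided that $E_0\le1$. Assume the claim on level $j+1$. The stored initial states are exact for the level-$j$ block. As long as the accumulated adjoint error is at most $\Lambda$, the terminal adjoint passed to a subinterval is bounded by $C\Lambda$. By the induction hypothesis and Lemma 5.1, that subinterval adds an error of at most $C\Lambda(E_{j+1}+e^{-C_1D/2})$. There are $k_j$ such errors, and their propagation amplifies them by at most $e^{2C_0T}$. The accumulated error therefore stays below $E_j\Lambda\le\Lambda$, which proves the claim.

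Since $\prod_jk_j=N\le\varepsilon e^D$, we obtain

$$
E_0\le JC^JNe^{-C_1D/2}\le\varepsilon\,(C_1D)^{C}e^{D-C_1D/2}.
$$

By (5.3), the error in the gradient is at most $CE_0$. A sufficiently large $C_1$, depending only on $d$, $T$, and $C_0$, makes $E_0\le1$ and $CE_0\le\varepsilon$. ∎
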